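# Exact sampling from divide-and-conquer recurrences in constant expected time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The cost of a randomized recursive algorithm is a random variable whose law is given by a recurrence. For example, the number of comparisons made by Quicksort on $n$ keys satisfies $C_0=0$ and

$$C_n \stackrel{\mathcal L}{=} C_I+C'_{n-1-I}+n-1, \tag{1}$$

where $I$ is uniform on $\{0,\dots,n-1\}$ and $I$, $(C_j)$, $(C'_j)$ are independent. Running the recurrence gives an exact sample in about $n$ steps.

For large $n$ one usually turns to the limit law, which solves a stochastic fixed-point equation. Fawzi [15] uses coupling from the past (CFTP) to sample from the Dickman distribution, a limit law of Quickselect, and from other perpetuities; see also [3], [6], [10] and [16]. The Quicksort limit and its relatives are sampled by rejection in [11] and [12]. But a perfect sample from the limit is only an **approximate** sample of the cost.

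We show that the cost itself can be sampled **exactly, for every $n$, in expected time bounded independently of $n$**. We work with the usual real-number operations, and we charge all the substantial numerical work in bit operations. The results are the following.

- The number of comparisons of Quickselect can be sampled by CFTP in a time with exponential tails, uniformly in the size and the rank (Theorem 1).
- For a fixed split recurrence (Section 2.3) whose split has a generating function computable in polynomial time, $\mathbb E\{C_n^j\}$ can be computed to within $2^{-K}$ in time polynomial in $\log n$, $j$ and $K$ (Theorem 2).
- Suppose also that the split proportions have mildly regular densities and non-constant entropy, and that the cost is aperiodic. Then $\mathbb P\{C_n=k\}$ can be computed to within $2^{-K}$ in time polynomial in $K$ and the number of digits of $n$ and $k$ (Theorem 3).
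- Under the same assumptions, $C_n$ can be sampled exactly, with all moments of the running time bounded uniformly in $n$ (Theorem 4). This is the main result.

The assumptions hold for Quicksort, for median-of-three Quicksort, and for the path lengths of $m$-ary search trees and of quadtrees in any dimension. The Quickselect procedure is short. For the general method we do not evaluate the constants, and we make no claim that it is practical.

The closest earlier work is that of Devroye and Robson [13]. They generate the profile of a random binary search tree, and hence the solution of (1), in expected time $O(\log^4 n)$. Their method uses the fact that a new key lands on a uniformly chosen external node. We know of no sublinear exact method for general split recurrences. Point probabilities have been computed by dynamic programming, in time polynomial in $n$ rather than $\log n$ ([11], [14]). For Quicksort, moments of fixed order have closed forms ([18], [14]), and Bollobás, Fill and Riordan [4] prove a local limit theorem. Constant-time sampling by rejection from local approximations goes back to Devroye [8], who treats sums of independent variables.

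There are two problems to solve. We must get the last digit of the cost right while looking at almost none of the recursion. We must also be able to evaluate the recurrence to any precision without visiting all the sizes below $n$.

## 2 Preliminaries

### 2.1 Notations

A uniform variable is uniform on $[0,1]$ unless another set is named. We write $d_2$ for the minimal $L^2$ distance between two laws, and we set $0^0=1$ and $0\ln0=0$. The letter $c$ stands for a positive constant that may change from line to line. Constants, including the degrees of the polynomials in our time bounds, depend only on the recurrence.

### 2.2 Sampling

As in [7] and [15], we have a source of independent uniforms and we can compute exactly with reals. Drawing a uniform, an arithmetic operation, a comparison, an integer part, a logarithm and an exponential each cost one unit. An algorithm may store finitely many constants.

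Unit-cost arithmetic could hide large computations inside very long numbers. We therefore count **bit operations** in Theorems 2 and 3, and also when the sampler calls these algorithms. The running time of a sampler is the number of its real operations plus the number of its bit operations.

### 2.3 Stochastic recurrences

We use the splitting rule of Devroye's split trees [9].

**Definition 1.** A *split recurrence* is given by the following data:

- integers $b\ge2$ and $t_1,\dots,t_b\ge0$, and integers $n_0\ge\kappa>t_1+\dots+t_b$;
- a random probability vector $V=(V_1,\dots,V_b)$ with positive coordinates;
- integer-valued random variables $T,C_1,\dots,C_{n_0-1}$, each taking finitely many values with rational probabilities.

We put $C_0=0$, and for $n\ge n_0$

$$C_n\stackrel{\mathcal L}{=}\sum_{r=1}^bC^{(r)}_{I_r}+n+T. \tag{2}$$

Given $V$, the vector $(I_r-t_r)_{r\le b}$ is multinomial with parameters $n-\kappa$ and $V$. The sequences $C^{(r)}$ are copies of $C$. These sequences, $T$ and $(I,V)$ are independent.

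Note that $n-\kappa\le\sum_rI_r\le n-1$ and $\|I_r-nV_r\|_2=O(\sqrt n)$. For $y\in[0,1]^b$ we have

$$\mathbb E\Big\{\prod_ry_r^{I_r}\Big\}=\mathbb E\{(y\cdot V)^{n-\kappa}\}\prod_ry_r^{t_r}. \tag{3}$$

Our assumptions are as follows.

- **(H1)** For rational $y\in[0,1]^b$, the number $\mathbb E\{(y\cdot V)^m\}$ can be computed to within $2^{-K}$ in time polynomial in $K$ and the binary lengths of $m$ and $y$.
- **(H2)** Each $V_r$ has a density $f$ with $\int|f(v+h)-f(v)|\,dv=O(|h|^\alpha)$ for some $\alpha>0$. Moreover $\sum_rV_r\ln V_r$ is not almost surely constant.
- **(H3)** For some $m\ge n_0$, the variable $C_m$ takes two consecutive values with positive probability.

**Property 1.** *(H1) holds if $V$ is a polynomial with rational coefficients in finitely many independent Beta variables with integer parameters, and is affine in each of them.*

*Proof.* Let $g=y\cdot V\in[0,1]$, and fix all the variables except one, called $u$. Then $g$ is affine in $u$, with some slope $\beta$, and $1-g\ge|\beta|\min(u,1-u)$. Hence

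$$\frac{|\partial_u^kg^m|}{k!}=\binom mk g^{m-k}|\beta|^k\le\min(u,1-u)^{-k}.$$

Cut $[2^{-k},1-2^{-k}]$ into $O(k)$ intervals, each at most half as long as its distance to $\{0,1\}$. On each interval, $g^m$ is within $2^{-k}$ of a polynomial of degree less than $k$. The Gauss rule with $k+O(1)$ nodes has positive weights, and it integrates this polynomial times the Beta density exactly.

Applying these rules to one variable after another gives an error $O(2^{-k})$ with polynomially many nodes. The nodes, the weights and the powers $g^m$ can be computed to polynomially many bits in polynomial time. □

Here are the examples announced above. In each of them $n_0=\kappa$.

- *Quicksort.* Take $b=2$, $t_r=0$, $\kappa=1$, $T=-1$ and $V_1$ uniform. Then $C_3\in\{2,3\}$.
- *Median-of-three Quicksort.* Take $b=2$, $t_r=1$, $\kappa=3$ and $V_1\sim\mathrm{Beta}(2,2)$. Here $T+3\in\{2,3\}$ is the cost of finding the median.
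- *Path length of $m$-ary search trees.* Take $b=m$, $t_r=0$, $\kappa=m-1$, $T=-\kappa$, zero initial values and $V$ uniform on the simplex. Then $C_{2m-1}\in\{m,m+1\}$.
- *Path length of quadtrees in dimension $q$.* Take $b=2^q$, $t_r=0$, $\kappa=1$ and $T=-1$. The $V_r$ are the volumes of the boxes cut out of the unit cube by a uniform point. Then $C_3\in\{2,3\}$.

Thus (H3) holds in each case. Property 1 gives (H1), using stick-breaking for the simplex. For (H2), these Beta densities have bounded variation, and the quadtree density $(\ln\frac1v)^{q-1}/(q-1)!$ is monotone with mass $O(\sqrt h)$ on $[0,h]$. The entropy is positive and can be arbitrarily small, so it is not constant.

### 2.4 Problems to face

Quickselect follows a single branch. Its cost is known to within $\varepsilon n$ after about $\ln(1/\varepsilon)$ steps, and the two tools of [15], a dominating chain and a multishift coupling, can be adapted to finite $n$. We do this in Section 3.

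We should not expect the same method to work for (2). Heuristically, precision $\varepsilon n$ in Quicksort requires expanding about $\varepsilon^{-2}$ calls, and a multishift coupling asks for that precision with probability about $\varepsilon$. So we will use rejection, and the difficulty becomes the evaluation of $\mathbb P\{C_n=k\}$.

Equation (3) shows that splitting is easy to apply to geometric sequences $n\mapsto y^n$. In Section 4 we prove that the moments of the cost are very close to short sums of such sequences, and that these sums can be updated from their values at a few sizes. In Section 5 we prove that the law of $C_n$ is smooth enough to be recovered from a few moments. It also converges fast enough that, at precision $2^{-i}$, any size can be replaced by one with $O(i)$ digits. This last fact removes the dependence on $n$ in Section 6.

## 3 The procedure for Quickselect

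### 3.1 Introduction

Let $C_{n,m}$ be the number of comparisons used by Quickselect to find the $m$-th smallest of $n$ keys. The state is the pair $(l,r)$ of the numbers of remaining keys below and above the target, and its size is $s=l+r+1$.

One step costs $s-1$ and uses the pivot of rank $\lfloor sU\rfloor+1$, where $U$ is uniform. The target is found with probability $1/s$. Each state $(l',r)$ with $l'<l$, and each state $(l,r')$ with $r'<r$, is reached with probability $1/s$. The new size is at most $sW$, where $W=\max(U,1-U)$. We give size $0$ to a finished run.

### 3.2 Coalescence

We first find a uniform term in the cost. A *round* consists of two steps, through sizes $s>s'>s''$, and one extra uniform $U'$. It is *successful* if

- the target is not found, and both steps reduce the same coordinate;
- $U'\le s'/s$;
- the number $h=s-s''-1$ is at least $s/8$.

Fix a possible final state of a successful round. Each of the $h$ intermediate sizes $s'$ leads to success at that state with probability
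$$\frac1s\cdot\frac1{s'}\cdot\frac{s'}s=\frac1{s^2}.$$
So, given the earlier rounds, the success and the final state, $H=s'-s''$ is uniform on $\{1,\dots,h\}$.

Since $\max(l,r)\ge(s-1)/2$, the probability of success is at least $s^{-2}\sum_{s/8\le h\le(s-3)/2}h$. This is bounded away from $0$ for $s\ge5$. From $s\le4$ the run ends within two rounds. Thus the number of rounds until a success or the end of the run has a uniformly geometric tail.

After a success, the total cost is $E+H+R$. Here $E$ is the cost of the earlier rounds plus $s+s''-2$, and $R$ is the cost from the final state. Under the conditioning above, $R$ is independent of $H$.

We now use Wilson's multishift coupling [23]. Take an independent $\Theta$ uniform on $\{0,\dots,h-1\}$, and let $\Gamma(x)$ be the least integer greater than $x$ that is congruent to $\Theta$ modulo $h$. For each integer $x$, the difference $\Gamma(x)-x$ is uniform on $\{1,\dots,h\}$. We may therefore replace $H+R$ by $\Gamma(R)$. As $\Gamma$ is nondecreasing, good bounds on $R$ are enough to determine $\Gamma(R)$.

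### 3.3 Domination

We bound $R$ with a reflected random walk, as in [19], [16] and [15, Section 4]. Let $U_1,U_2,\dots$ drive the remaining steps, and put $W_k=\max(U_k,1-U_k)$. Consider the stationary chain, running from $k=\infty$ down to $k=0$, with update

$$Z_k=\begin{cases}Z_{k+1}+1&\text{if }W_{k+1}>5/6,\\ \max(Z_{k+1}-1,11)&\text{otherwise.}\end{cases}$$

It moves up with probability $1/3$, so $\mathbb P\{Z_k=11+i\}=2^{-i-1}$ for $i\ge0$. The variable $Z_k$ is independent of $W_1,\dots,W_k$.

The chain is reversible. We can thus generate $Z_0,Z_1,\dots$ in this order, with the same transition probabilities. Once $Z_{k+1}$ is known, we draw $U_{k+1}$ uniformly on $[0,\frac16]\cup[\frac56,1]$ if $Z_k=Z_{k+1}+1$, and uniformly on $[\frac16,\frac56]$ otherwise.

Both cases of the update satisfy $1+W_{k+1}Z_{k+1}\le Z_k$. Let $s_k$ be the size after $k$ of the remaining steps, and let $P_k$ be the cost of those steps. The next step costs at most $s_k$, and $s_{k+1}\le s_kW_{k+1}$. Backward induction from the end of the run gives

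$$P_k\le R\le P_k+s_kZ_k. \tag{4}$$

### 3.4 The algorithm

1. Run rounds from the state $(m-1,n-m)$ until one is successful. If the target is found first, return the accumulated cost.
2. Draw $\Theta$ and $Z_0$.
3. Extend $Z$, the $U_k$ and the run until $\Gamma(P_k)=\Gamma(P_k+s_kZ_k)$.
4. Return $E+\Gamma(P_k)$.

**Theorem 1.** *For all $1\le m\le n$, the output has the law of $C_{n,m}$. The running time exceeds $x$ with probability at most $ce^{-x/c}$, where $c$ is an absolute constant.*

*Proof.* By (4), step 4 returns $E+\Gamma(R)$, which has the conditional law of the total cost. We have already bounded the length of step 1. Since $\Theta$ is independent of the remaining run and of $Z$, the test in step 3 fails at time $k$ with probability at most

$$\frac{\mathbb E\{s_kZ_k\}}h\le8\,\mathbb E\{W_1\cdots W_k\}\,\mathbb E\{Z_k\}=96\,(3/4)^k. \qquad\square$$

## 4 A general method for the moments

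We now fix a split recurrence. In this section we assume only (H1).

### 4.1 Truncation

Let $C_n^{[d]}$ be the cost incurred in the first $d$ levels of the recursion, so that $C_n^{[0]}=0$. The sizes on one level add up to at most $n$, and a call of size $i$ costs at most $ci$ in absolute value. Put

$$w=\inf_{n\ge n_0}\mathbb E\Big\{1-\sum_rI_r^2/n^2\Big\}.$$

Each of these expectations is positive, and so is their limit $1-\mathbb E\{\sum_rV_r^2\}$. Hence $w>0$. The expected sum of the squared sizes at depth $d$ is at most $n^2(1-w)^d$. Therefore

$$|C_n^{[d]}|\le cnd,\qquad \mathbb P\{C_n^{[d]}\ne C_n\}\le n^2(1-w)^d. \tag{5}$$

Write $M_{j,d}(n)=\mathbb E\{(C_n^{[d]})^j\}$. We have $M_{0,d}=1$, and $M_{j,0}=0$ for $j\ge1$. For $n<n_0$ we have $M_{j,d+1}(n)=\mathbb E\{C_n^j\}$, and for $n\ge n_0$

$$M_{j,d+1}(n)=\sum_{j_0+\dots+j_b=j}\binom j{j_0,\dots,j_b}\,\mathbb E\{(n+T)^{j_0}\}\;\mathbb E\Big\{\prod_{r=1}^bM_{j_r,d}(I_r)\Big\}. \tag{6}$$

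Fix positive integers $J,D,K$ and a power of two $N\ge2$. We want $M_{j,D}(n)$ to within $2^{-K}$, for $j\le J$ and $n\le N$.

### 4.2 Exponential sums

An *exponential sum* is a sequence $g(n)=\sum_y\gamma_yy^n$ with finitely many bases $y\in[0,1]$ and real coefficients. Its *weight* is $\sum_y|\gamma_y|$. We first represent the moments exactly, allowing integrals and derivatives in $y$.

**Lemma 1** (Representation of the moments)**.** *For $j\le J$ and $d\le D$, there are signed measures $\sigma_l$ on $[0,1]$ such that*

$$M_{j,d}(n)=\sum_{l=0}^L\int\partial_y^l(y^n)\,\sigma_l(dy)\quad\text{for all }n\ge0.$$

*Here $L\le cJD$, and the total variations satisfy $\sum_l\|\sigma_l\|\le(JD+1)^{cJD}$.*

*Proof.* The formula says that the exponential generating function of $M_{j,d}$ equals $\sum_{l\le L}z^l\int e^{yz}\sigma_l(dy)$. Call $L$ the degree of such an expression and $\sum_l\|\sigma_l\|$ its mass. These expressions are preserved by the following operations.

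1. The operators $\frac d{dz}$ and $z\frac d{dz}$ multiply the mass by at most $L+1$. The first does not raise the degree, and the second raises it by at most one.
2. Integration from $0$ to $z$ raises the degree by one and does not increase the mass, because
$$\int_0^zx^le^{yx}\,dx=z^{l+1}\int_0^1u^le^{yuz}\,du.$$
3. Under $(F_1,\dots,F_b)\mapsto\mathbb E\{\prod_rF_r(V_rz)\}$ the degrees add, and the new mass is at most the product of the masses. This is because $y\cdot V\in[0,1]$.
4. Replacing the first $n_0$ terms of the sequence by numbers bounded by $\beta$ adds a polynomial of degree less than $n_0$, which corresponds to atoms at $y=0$. Every Taylor coefficient is bounded by the mass. So a mass $\omega$ becomes at most $(n_0+1)\omega+n_0\beta$.

Let $F_r$ be the generating function of $M_{j_r,d}$. Consider the last expectation in (6) for $n\ge\kappa$, extended by $0$ for $n<\kappa$. By the multinomial formula, its generating function is the $\kappa$-fold integral of $\mathbb E\{\prod_rF_r^{(t_r)}(V_rz)\}$. Multiplication by $n$ corresponds to $z\frac d{dz}$. Hence the passage from $d$ to $d+1$ is built from our four operations.

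Put $c_1=n_0+\kappa+1$ and $L=c_1JD$. We show by induction on $d$ that $M_{j,d}$ has degree at most $c_1jd$ and mass at most $\Lambda^{jd}$, where $\Lambda$ is a large fixed power of $L+1$. This is clear for $d=0$. It is also clear for $j=0$, where the generating function is $e^z$.

For $j\ge1$, the new degree is at most $\max(n_0,\,c_1jd+\kappa+j)\le c_1j(d+1)$. The new mass is at most

$$(n_0+1)(b+1)^j\,(L+1+\max|T|)^j\,(L+1)^\kappa\Lambda^{jd}+n_0c^j\le\Lambda^{j(d+1)}. \qquad\square$$

The recursion tree can have $b^d$ nodes at depth $d$. The bounds are nevertheless small, because a $j$-th moment follows at most $j$ branches.

**Lemma 2** (Few bases are enough)**.** *Let $0<\eta<1$. In time polynomial in $\log N$, $J$, $D$ and $\log(1/\eta)$, we can compute a finite set of rationals $\mathcal Y\subset[0,1]$ containing $1$, and an integer $B\geq1$, with the following property. For $j\le J$ and $d\le D$, the sequence $M_{j,d}$ is within $\eta$ on $\{0,\dots,N\}$ of an exponential sum with bases in $\mathcal Y$ and weight at most $B$.*

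*Proof.* Cover $[0,1]$ by $O(\log N)$ subintervals $[v-h,v]$ such that

$$\frac1{2N}\le h\le\frac{1-v+1/N}2.$$

To do this, go down from $v=1$ with the largest allowed $h$ while $v\ge\frac12$, and then add $[0,\frac14]$ and $[\frac14,\frac12]$. Let $\mathcal Y$ consist of $k>L$ equally spaced points in each interval, endpoints included.

Fix an interval and $n\le N$. Let $P(y)=\sum_i\ell_i(y)\,y_i^n$ be the Lagrange interpolant of $y^n$ at the $k$ points $y_i$. By Rolle's theorem, $P^{(l)}$ interpolates $\partial_y^l(y^n)$ at $k-l$ points of the interval. For $l\le L$, the interpolation error formula gives

$$|\partial_y^l(y^n)-P^{(l)}(y)|\le\frac{h^{k-l}k!}{(k-l)!}\binom nkv^{n-k}\le\Big(\frac kh\Big)^l2^{-k}\binom nk\Big(1-v+\frac1N\Big)^kv^{n-k}\le3(2Nk)^L2^{-k}.$$

The last step uses the binomial theorem and $(1+1/N)^n\le3$.

The coefficients $\ell_i^{(l)}(y)$ do not depend on $n$. The product formula for $\ell_i$ gives $\sum_i|\ell_i^{(l)}(y)|\le k^{k+L+1}(2N)^L$. Now integrate against the measures of Lemma 1. A polynomially large $k$ makes the total error at most $\eta$, and the logarithm of the resulting weight is polynomial. □

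**Lemma 3** (Few sizes are enough)**.** *For each $k\ge1$ there is an explicit set $S\subset\{0,\dots,N\}$ of $O(k^2\log N)$ integers such that every exponential sum $g$ of weight at most $\omega$ satisfies*

$$\max_{0\le n\le N}|g(n)|\le2\max_{n\in S}|g(n)|+5\cdot3^{-k}\omega.$$

*Proof.* Put $0$ in $S$, and consider the blocks $[m,2m]$ for $m=1,2,4,\dots,N/2$. If $m<2k^2$, put all the integers of the block in $S$. Otherwise choose $O(k^2)$ of them, so that every real point of the block is within $m/(4k^2)$ of a chosen one.

Only the second case needs an argument. The function $g(z)=\sum_{y>0}\gamma_yy^z$ is analytic and bounded by $\omega$ for $\operatorname{Re}z>0$. Let $P$ be its Taylor polynomial of degree $k-1$ at $3m/2$. Cauchy's estimates give $|g-P|\le\frac32\,3^{-k}\omega$ on the block.

Markov's inequality for polynomials states that $\sup|P'|\le(2k^2/m)\sup|P|$ on the block. Hence $\sup|P|$ is at most twice the maximum of $|P|$ over the chosen points, and the lemma follows. □

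### 4.3 The algorithm

We first record how (6) propagates errors. By (5), there is an integer $R=O(ND)$ such that $|n+T|\le R$ and $|C_n^{[d]}|\le R$ for $n\le N$ and $d\le D$. Suppose that each $M_{j,d}$ is changed by at most $\varepsilon\le1$ on $\{0,\dots,N\}$. Then the right side of (6) changes by at most $Q\varepsilon$ for $n\le N$, where

$$Q=b\,2^b(b+1)^JR^J.$$

Note that $Q$ does not depend on $\eta$. So we can choose the parameters in the following order.

1. Put $\eta=2^{-K}/(14(4Q)^D)$. Take $\mathcal Y$ and $B$ from Lemma 2. Then take $S$ from Lemma 3, with the least $k$ such that $10\cdot3^{-k}B\le\eta$.
2. Put $g_{0,d}=1$ for all $d$, and $g_{j,0}=0$ for $j\ge1$.
3. For $d=0,\dots,D-1$ and $j=1,\dots,J$, do the following.
   - For each $n\in S$ with $n\ge n_0$, compute $v_n$ within $\eta$ of the right side of (6), with $g_{j_r,d}$ in place of $M_{j_r,d}$. For $n\in S$ with $n<n_0$, put $v_n=\mathbb E\{C_n^j\}$.
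   - Among the exponential sums with bases in $\mathcal Y$ and weight at most $B$, let $g_{j,d+1}$ minimize $\max_{n\in S}|g(n)-v_n|$. In this objective, each $y^n$ is rounded to within $\eta/B$.
4. Return the sums $g_{j,D}$.

**Theorem 2.** *Assume (H1). The algorithm uses a number of bit operations polynomial in $\log N$, $J$, $D$ and $K$, and*

$$|g_{j,D}(n)-M_{j,D}(n)|\le2^{-K}\quad\text{for all }j\le J,\ n\le N.$$

*Consequently $\mathbb E\{C_n^j\}$ can be computed to within $2^{-K}$ in time polynomial in $\log n$, $j$ and $K$.*

*Proof.* The numbers $\log(1/\eta)$, $|\mathcal Y|$, $\log B$ and $|S|$ are polynomial. To compute $v_n$, expand each product in (6) into $|\mathcal Y|^b$ terms of the form (3). There are polynomially many terms in all, and each is needed to polynomially many bits, so (H1) applies.

The minimization is a linear program, which can be solved in polynomial time [20]. Its input size does not grow with $d$, since the $v_n$ are computed to a fixed precision.

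Let $\varepsilon_d$ be the largest error at depth $d$, over $j\le J$ and $n\le N$. Suppose that $\varepsilon_d\le1$. Let $g^*$ be the approximation of $M_{j,d+1}$ given by Lemma 2. On $S$ we have $|g^*(n)-v_n|\le Q\varepsilon_d+2\eta$. Since $g^*$ is feasible, the minimizer satisfies $|g_{j,d+1}(n)-v_n|\le Q\varepsilon_d+4\eta$ on $S$, after allowing for the rounding.

The difference $g_{j,d+1}-g^*$ is thus at most $2Q\varepsilon_d+6\eta$ in absolute value on $S$, and its weight is at most $2B$. Lemma 3 gives

$$\varepsilon_{d+1}\le4Q\varepsilon_d+14\eta.$$

As $\varepsilon_0=0$, induction yields $\varepsilon_d\le14\eta(4Q)^d\le2^{-K}$ for $d\le D$.

Finally, both $|C_n|$ and $|C_n^{[D]}|$ are at most $cn^2$. By (5), their $j$-th moments differ by at most $2(cn^2)^jn^2(1-w)^D$. So a depth $D=O(j\log(n+1)+K)$ is enough for the last assertion. □

## 5 Regularity of the distribution

From now on we also assume (H2) and (H3). The estimates in this section follow known methods: renewal theory for the mean [5], contraction for the fluctuations ([21], [17]), and smoothing by many subproblems of intermediate size [4]. We give proofs because we need polynomial rates and bounds that are uniform in $n$.

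### 5.1 The mean

Put

$$\mu_n=\mathbb E\{C_n\},\qquad a=\frac1{\mathbb E\{-\sum_rV_r\ln V_r\}},\qquad\Delta=1+a\sum_rV_r\ln V_r.$$

The variable $\Delta$ is bounded, centered and not constant. We have

$$\sum_rI_r\ln I_r-n\ln n=n\sum_r\frac{I_r}n\ln\frac{I_r}n+O(\ln n),$$

and $x\ln x$ is $\frac12$-Hölder on $[0,1]$. Hence

$$n+a\Big(\sum_rI_r\ln I_r-n\ln n\Big)=n\Delta+\xi_n,\qquad|\xi_n|\le cn,\quad\|\xi_n\|_2\le cn^{3/4}. \tag{7}$$

**Lemma 4** (Expansion of the mean)**.** *There are constants $a'$ and $\delta\in(0,\frac14]$ such that $\mu_n=an\ln n+a'n+O(n^{1-\delta})$.*

*Proof.* Let $e_n=\mu_n-an\ln n$. By (2) and (7),

$$e_n=\sum_r\mathbb E\{e_{I_r}\}+O(n^{3/4}). \tag{8}$$

Since $\sum_rV_r^{3/4}>1$, there is $\varepsilon>0$ such that $\mathbb E\{\sum_rI_r^{3/4}\}\ge(1+\varepsilon)n^{3/4}$ for large $n$. Induction then gives $|e_n|\le c(2n-n^{3/4})$, so $e_n=O(n)$.

Next let $x$ be large, and put $n=\lfloor x\rfloor$ and $m=n-\kappa$. We compare the laws of $I_r$ and $\lfloor xV_r\rfloor$. If $f$ is the density of $V_r$, their masses at $i+t_r$, for $0\le i\le m$, are

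$$\int_0^1f(v)\binom miv^i(1-v)^{m-i}\,dv\qquad\text{and}\qquad\int_{(i+t_r)/x}^{(i+t_r+1)/x}f(v)\,dv.$$

Convolve $f$ twice with the uniform density on $[0,h]$. The result $\tilde f$ is bounded by $h^{-1}$, is $h^{-2}$-Lipschitz, and is within $O(h^\alpha)$ of $f$ in $L^1$. Replacing $f$ by $\tilde f$ changes each vector of masses by $O(h^\alpha)$ in $\ell^1$.

After this replacement, the first integral equals $\mathbb E\{\tilde f(\beta)\}/(m+1)$, where $\beta\sim\mathrm{Beta}(i+1,m-i+1)$ and $\mathbb E\{|\beta-i/x|\}=O(x^{-1/2})$. So both integrals are $\tilde f(i/x)/x+O(h^{-2}x^{-3/2})$. The remaining $O(1)$ values of $\lfloor xV_r\rfloor$ contribute $O(1/(hx))$. The total variation distance is therefore $O(h^\alpha+h^{-2}x^{-1/2})$. With $h=x^{-1/8}$, this is $O(x^{-\delta_0})$ for some $\delta_0\in(0,\frac14]$.

Put $H(u)=e^{-u}e_{\lfloor e^u\rfloor}$. This function is bounded and vanishes for $u<0$. Using the comparison and $e_n=O(n)$, we can rewrite (8) as

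$$H(u)=\int_0^uH(u-y)\,F(dy)+z(u),\qquad|z(u)|\le ce^{-\delta_0u}\quad(u\ge0),$$

where $F(dy)=\sum_r\mathbb E\{V_r\,\mathbb I_{\{-\ln V_r\in dy\}}\}$. The measure $F$ is a probability law with a density, and $\int e^yF(dy)=b$.

We use the following form of the renewal theorem [1, Theorem VII.2.10]. If $F$ has a density and an exponential moment, and $z$ is bounded and decays exponentially, then the locally bounded solution of this equation converges at an exponential rate. Thus $H(u)=a'+O(e^{-\delta u})$. □

### 5.2 The fluctuations

Let $Y_n=C_n-\mu_n$. Then

$$Y_n\stackrel{\mathcal L}{=}\sum_rY^{(r)}_{I_r}+\Delta_n,\qquad\Delta_n=\sum_r\mu_{I_r}-\mu_n+n+T.$$

The variable $\Delta_n$ is centered. By (7) and Lemma 4, there is a constant $c_0$ such that

$$|\Delta_n|\le c_0n,\qquad\|\Delta_n-n\Delta\|_2\le cn^{1-\delta}. \tag{9}$$

Consider the equation $Y\stackrel{\mathcal L}{=}\sum_rV_rY^{(r)}+\Delta$. Since $\mathbb E\{\sum_rV_r^2\}<1$, its right side defines a $d_2$-contraction on centered laws with finite variance. So it has a unique such solution $Y$ [22]. Its variance is positive, because $\Delta$ is not constant.

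**Lemma 5** (Tails and rate of convergence)**.** *There is $\lambda_0>0$ such that $\sup_{n\ge1}\mathbb E\{e^{\lambda_0|Y_n|/n}\}<\infty$. Moreover $d_2(Y_n/n,Y)=O(n^{-\delta})$.*

*Proof.* We show by induction that $\mathbb E\{e^{\lambda Y_n}\}\le e^{c_2\lambda^2n^2}$ whenever $|\lambda|n\le\lambda_0$. For $n<n_0$ this follows from Hoeffding's lemma if $c_2$ is large. We also require $c_2w\ge4c_0^2$. We then choose $\lambda_0$ with $c_0\lambda_0\le1$ and $4c_2\lambda_0^2\le1$.

For $n\ge n_0$, put $W=1-\sum_rI_r^2/n^2\in[0,1]$ and $Z=\lambda\Delta_n-c_2\lambda^2n^2W$. By the induction hypothesis, it is enough to prove $\mathbb E\{e^Z\}\le1$. As $Z\le1$,

$$\mathbb E\{e^Z\}\le1+\mathbb E\{Z+Z^2\}\le1+\lambda^2n^2\big(2c_0^2-c_2\mathbb E\{W\}+2c_2^2\lambda_0^2\,\mathbb E\{W\}\big)\le1.$$

For the rate, let $\rho_n=d_2(Y_n,nY)$. For each $r$, couple all the $Y_i^{(r)}$ with $Y^{(r)}$ through their quantile functions. We obtain versions of $Y_n$ and $nY$ whose difference is

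$$\sum_r\big(Y^{(r)}_{I_r}-I_rY^{(r)}\big)+\sum_r(I_r-nV_r)Y^{(r)}+(\Delta_n-n\Delta).$$

Given $I$, the terms of the first sum are independent and centered. By (9),

$$\rho_n\le\Big(\mathbb E\Big\{\sum_r\rho_{I_r}^2\Big\}\Big)^{1/2}+cn^{1-\delta}.$$

We have $\rho_0=0$, and $\mathbb E\{\sum_r(I_r/n)^{2-2\delta}\}$ tends to a limit smaller than $1$. Induction gives $\rho_n=O(n^{1-\delta})$. □

### 5.3 The characteristic function

**Lemma 6** (Decay of the characteristic function)**.** *For all $n$ and all $|\theta|\le\pi$,*

$$|\mathbb E\{e^{i\theta C_n}\}|\le c\exp\big(-\sqrt{n|\theta|}/c\big).$$

*Proof.* Call the left side $u_n$. For $n\ge n_0$ we have $u_n\le\mathbb E\{\prod_ru_{I_r}\}$. We first find a constant $A$ with the following property: for any real $M\ge n_0$ and any $\beta\in(0,1]$, if

$$u_n\le\exp\big(-\beta\sqrt{n/M}\big) \tag{10}$$

holds for $M\le n\le AM$, then it holds for all $n\ge M$.

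Choose $\varepsilon\in(0,1]$ such that $\mathbb P\{\sum_r\sqrt{V_r}>1+2\varepsilon\}>\frac12$. Choose $A$ so large that $\sqrt A\ge4(b+1)/\varepsilon$, and that $\mathbb P\{\sum_r\sqrt{I_r/n}>1+2\varepsilon\}\ge\frac12$ for all $n>An_0$.

Let $n>AM$, and suppose that (10) holds for the smaller sizes that are at least $M$. Put

$$\lambda=\beta\sqrt{n/M},\qquad G=\sum_r\sqrt{I_r/n}\;\mathbb I_{\{I_r\ge M\}}-1.$$

Then $u_n\le e^{-\lambda}\mathbb E\{e^{-\lambda G}\}$. The terms removed by the indicators add up to at most $b/\sqrt A\le\varepsilon$, so $\mathbb P\{G\ge\varepsilon\}\ge\frac12$. Since $\sqrt{I_r/n}\ge I_r/n$ and $\kappa\le M$, we always have $G\ge-(b+1)M/n$. Moreover

$$\frac{\lambda(b+1)M}n\le\frac{(b+1)\min(\lambda,1)}{\sqrt A}\le\frac\zeta4,\qquad\text{where }\zeta=\varepsilon\min(\lambda,1)\le1.$$

Thus $\mathbb E\{e^{-\lambda G}\}\le\frac12(e^{-\zeta}+e^{\zeta/4})\le1$. This proves the property.

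It remains to check (10) on a first window. By Lemma 5, there are $n_1\ge n_0$ and $\sigma>0$ such that $\operatorname{Var}C_n\ge\sigma^2n^2$ for $n\ge n_1$. Enlarge $n_1$ so that for $n\ge n_1$, the variable $I_1$ equals the integer $m$ of (H3) with positive probability. Then $C_n$ takes two consecutive values for every $n\ge n_1$.

Let $Y_n'$ be an independent copy of $Y_n$. For $n\ge n_1$, Lemma 5 gives

$$u_n^2=\mathbb E\{\cos\theta(Y_n-Y'_n)\}\le1-\sigma^2n^2\theta^2+cn^4\theta^4.$$

So there is $\tau\in(0,1)$ such that $u_n\le\exp(-\sigma^2n^2\theta^2/4)$ whenever $n\ge n_1$ and $n|\theta|\le A\tau$. There are two cases.

- If $0<|\theta|\le\tau/n_1$, take $M=\tau/|\theta|$. Then (10) holds on $[M,AM]$ with $\beta=\min(1,\sigma^2\tau^2/(4\sqrt A))$.
- If $\tau/n_1\le|\theta|\le\pi$, take $M=n_1$. The window contains finitely many $n$. For each of them, $u_n$ is continuous in $\theta$ and smaller than $1$. So one constant $\beta$ works for all these $\theta$.

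In both cases $M\le c/|\theta|$, and $u_n\le\exp(1-\beta\sqrt{n/M})$ for all $n$. □

## 6 Sampling from a split recurrence

### 6.1 Approximating the probabilities

Write $p_n(k)=\mathbb P\{C_n=k\}$.

**Theorem 3.** *Assume (H1), (H2) and (H3). Then $p_n(k)$ can be computed to within $2^{-K}$ using a number of bit operations polynomial in $K$ and the binary lengths of $n$ and $k$.*

*Proof.* We may assume $n\ge1$. Let $c_3$ be a large integer constant. Put $\theta_0=c_3K^2/n$ if this number is at most $3$, and $\theta_0=\pi$ otherwise. In both cases $n\theta_0=O(K^2)$.

By Lemma 6, restricting the Fourier inversion formula to $|\theta|\le\theta_0$ changes it by at most $2^{-K}/4$. This means that

$$|p_n(k)-\mathbb E\{\chi(C_n-k)\}|\le2^{-K}/4,\qquad\text{where }\chi(x)=\frac{\sin\theta_0x}{\pi x}.$$

By (5), we can choose $D=O(\log n+K)$ such that $\mathbb P\{C_n^{[D]}\ne C_n\}\le2^{-K}/8$. As $|\chi|\le1$, replacing $C_n$ by $C_n^{[D]}$ adds an error of at most $2^{-K}/4$.

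Let $R=O(nD)$ bound $|C_n^{[D]}|$. If $|k|>R$, then $p_n(k)\le2^{-K}/8$ and we return $0$. Otherwise $|\theta_0(C_n^{[D]}-k)|\le2R\theta_0=O(DK^2)$. On this range, $\chi$ is within $2^{-K}/4$ of its Taylor polynomial of some degree $J=O(DK^2)$.

The expectation of that polynomial at $C_n^{[D]}-k$ is a linear combination of $M_{0,D}(n),\dots,M_{J,D}(n)$. The coefficients are explicit, and their integer parts have polynomial length. By Theorem 2, we can evaluate the combination to within $2^{-K}/4$ in polynomial time. □

### 6.2 Domination

For $n\ge1$, let $X_n=C_n/n-a\ln n$, and let $\psi_n$ be its characteristic function. Define

$$f_n(x)=\frac1{2\pi}\int_{-\pi n}^{\pi n}\psi_n(t)\,e^{-itx}\,dt.$$

Fourier inversion gives $f_n(k/n-a\ln n)=np_n(k)$ for every integer $k$.

**Lemma 7** (Dominating and comparing the probabilities)**.**

1. *The functions $f_n$ are Lipschitz with a common constant.*
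2. *For $n\ge N\ge1$, we have $\sup_x|f_n(x)-f_N(x)|\le cN^{-\delta/2}$.*
3. *There is $\gamma>0$ such that $np_n(k)\le ce^{-\gamma|x|}$, where $x=k/n-a\ln n$.*

*Proof.* Lemma 6 gives $|\psi_n(t)|\le ce^{-\sqrt{|t|}/c}$ for $|t|\le\pi n$. This proves the first claim.

By Lemmas 4 and 5, $d_2(X_n,Y+a')=O(n^{-\delta})$. Hence $|\psi_n(t)-\psi_N(t)|\le c|t|N^{-\delta}$. For the second claim, use this bound when $|t|\le N^{\delta/4}$, and use the decay of $\psi_n$ and $\psi_N$ elsewhere.

The third claim is a lattice version of a bound in [7], also used in [11]. Let $h=np_n(k)$ and let $\Lambda$ be the Lipschitz constant. Move from $k$ in the direction in which $|x|$ increases. At least $hn/(2\Lambda)$ integers have probability at least $h/(2n)$. Therefore $h^2/(4\Lambda)\le\mathbb P\{|X_n|\ge|x|\}$. By Lemmas 4 and 5, the right side decays exponentially in $|x|$, uniformly in $n$. □

Let $(g_j)_{j\in\mathbb Z}$ be the probability distribution proportional to $e^{-\gamma|j|}$. It is the law of a difference of two independent geometric variables, so it can be sampled in $O(1)$ operations.

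Every integer has a unique representation

$$k=n\big(\lfloor a\ln n\rfloor+j\big)+r,\qquad j\in\mathbb Z,\quad0\le r<n, \tag{11}$$

and then $|k/n-a\ln n-j|\le1$. By Lemma 7, there is a constant $c_*\ge1$ such that $np_n(k)\le c_*g_j$ for all $n$ and $k$.

### 6.3 The algorithm

Let $N_i=2^{c_4i}$ for $i\ge1$. By the first two claims of Lemma 7, we can take the integer $c_4$ so large that

$$|f_n(x)-f_{N_i}(x')|\le2^{-i-1}\quad\text{whenever }n\ge N_i\text{ and }|x-x'|\le1/N_i. \tag{12}$$

We decide the rejection test by successive approximations, as in the series method of [7].

1. Draw independently $G$ with law $(g_j)$, $r$ uniform on $\{0,\dots,n-1\}$, and a uniform $U$. Define $k$ by (11) with $j=G$. Put $x=k/n-a\ln n$ and $y=Uc_*g_G$.
2. For $i=1,2,\dots$, do the following.
   - If $n\le N_i$, put $N=n$ and $k'=k$. Otherwise put $N=N_i$ and $k'=\lfloor N(x+a\ln N)\rfloor$.
   - Use Theorem 3 to compute $q_i$ within $2^{-i-1}$ of $Np_N(k')$.
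   - Leave the loop if $|y-q_i|>2^{-i}$.
3. If $y<q_i$, return $k$. Otherwise go back to step 1.

**Theorem 4.** *Consider a split recurrence satisfying (H1), (H2) and (H3). For every $n\ge1$, the algorithm stops with probability one, and its output has exactly the law of $C_n$. There are constants $c,\epsilon>0$, depending only on the recurrence, such that the running time $\tau_n$ satisfies*

$$\mathbb P\{\tau_n>u\}\le c\,e^{-u^\epsilon}\qquad\text{for all }n\ge1\text{ and }u\ge0.$$

*In particular, $\sup_n\mathbb E\{\tau_n^p\}<\infty$ for every $p>0$.*

*Proof.* By (12), we have $|q_i-np_n(k)|\le2^{-i}$ at every stage. So the loop ends unless $y=np_n(k)$, which has probability zero. When it ends, $y<q_i$ holds exactly when $y<np_n(k)$.

One trial therefore returns a given integer $k$, written as in (11), with probability

$$\frac{g_j}n\cdot\frac{np_n(k)}{c_*g_j}=\frac{p_n(k)}{c_*}.$$

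The output has the law of $C_n$, and the number of trials is geometric with mean $c_*$. The running time is bounded in the next subsection. □

### 6.4 Analysis of running time

At stage $i$ of a trial, the integers $N$ and $k'$ have $O(i+\log(|G|+2))$ digits, **whatever the value of $n$**. We need $p_N(k')$ to $O(i)$ bits. By Theorem 3, the cost of the stage is polynomial in $i+|G|$. This includes the real operations that produce $N$ and $k'$ in binary and compare $y$ with $q_i$.

The trial goes beyond stage $i$ only if $|y-np_n(k)|\le2^{1-i}$. Given $G$ and $r$, this has probability at most

$$\min\Big(1,\frac{2^{2-i}}{g_G}\Big)\le\Big(\frac{2^{2-i}}{g_G}\Big)^{1/2}.$$

So the last stage $i^*$ satisfies $\mathbb P\{i^*>i\}\le2^{1-i/2}\sum_j\sqrt{g_j}$. It follows that $i^*+|G|$ has exponential tails, uniformly in $n$.

Let $v\ge1$ be an integer. Except on an event of probability at most $(1-1/c_*)^v+cve^{-v/c}$, there are at most $v$ trials, and each of them has $i^*+|G|\le v$. In that case $\tau_n$ is bounded by a fixed polynomial in $v$. Taking $v$ to be a small power of $u$ gives the tail bound, and completes the proof of Theorem 4.
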